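# Learning to Guess from Limited Trial & Error: Tight Bounds for Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannoulis, Pantis and Tzamos model the search for a guess that solves a puzzle as *Min-Sum Set Cover*. They give a loss whose minimizer is within a factor $O(\log n)$ of the best order of the $n$ possible guesses. Evaluating that loss requires the set of all guesses that work on a training puzzle. We determine how far this requirement can be relaxed. Suppose that a learner sees $m$ independent puzzles, each once, and learns about each only by testing at most $k$ adaptively chosen guesses. We prove that the best worst-case approximation ratio is

$$\Theta\!\left(1+\frac{n}{1+\min\left\{\sqrt{mk/n},\;\; k\ln\!\left(2+\frac{m}{nk}\right),\;\; k^2\right\}}\right)$$

for all $n$, $k\le n$ and $m$. With complete feedback this is $\Theta(1+n/\sqrt m)$. With polynomially many puzzles, at least $n^3$, keeping the logarithmic guarantee takes $\Theta(n/\log^2 n)$ tests per puzzle. For $k\le n/\ln n$, the same formula with $m/d$ in place of $m$ gives the optimal ratio against linear policies on contexts that are probability vectors in $\mathbb R^d$.

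## 1 Introduction

A model that solves problems by trial and error runs quickly when it tries promising guesses first. Giannoulis, Pantis and Tzamos [GPT25] study this for Transformers solving Sudoku. They observe that almost every random puzzle has a *backdoor*, a single guess after which elementary rules fill the board. They train the model to find one early.

Their analysis describes a puzzle by the set $S\subseteq[n]$ of its valid guesses. Sampling guesses independently from a distribution $\pi$ takes $1/\pi(S)$ trials in expectation. They prove that the minimizer of $\mathbb E[1/\pi(S)]$ is within a factor $H_n=\Theta(\log n)$ of the best order. They also show that ordering guesses by their individual success probabilities can lose a factor $\Theta(n)$ [GPT25, Appendix E].

These two results use very different amounts of supervision. Individual success probabilities can be learned by trying one guess per puzzle. The loss $1/\pi(S)$ needs all of $S$, which takes $n$ calls to the verifier. We ask what any training method can achieve with $k$ calls on each of $m$ puzzles.

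A natural expectation is that $k$ tests per puzzle teach only the first $k$ positions of an order, which would give ratio about $n/k$. We show that reaching this ratio takes about $nk$ puzzles, and that more puzzles do better, at an exponential price. Table 1 gives the effective *horizon* $h$. The optimal ratio is $\Theta(1+n/h)$.

**Table 1:** The horizon, up to constant factors.

| Number of puzzles | Horizon |
|---|---|
| $m\le nk$ | $1+\sqrt{mk/n}$ |
| $nk\le m\le nk\,e^k$ | $k\ln(2+m/(nk))$ |
| $m\ge nk\,e^k$ | $k^2$ |

The closest earlier work learns an order from completely observed sets [CGT+20, FLPS20, GT22]. The regret bound of [GT22] gives ratio $O(1+n\sqrt{\log n/m})$ when $k=n$. Their bandit algorithm for competing with the best order also tests all $n$ choices in its exploration rounds. We remove the logarithm, at the cost of a larger constant, and prove a matching lower bound. We then obtain the answer for every smaller $k$. Appendix A discusses related estimation problems and the origins of our tools.

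## 2 Methodology

Let $\mathcal D$ be an unknown distribution on nonempty subsets of $[n]$, with $n\ge2$. For an order $\tau$ of $[n]$, let $T(\tau\mid S)$ be the first position holding an element of $S$. Write
$$\mathrm{OPT}(\mathcal D)=\min_\tau\mathbb E_{S\sim\mathcal D}\,T(\tau\mid S).$$
We denote the probability simplex by $\Delta(n)$. Drawing guesses from any $\pi\in\Delta(n)$ and deleting repetitions shows that $\mathrm{OPT}(\mathcal D)\le\mathbb E[1/\pi(S)]$.

**Definition 2.1.** A *$(k,m)$-learner* receives $m$ independent hidden sets from $\mathcal D$, one at a time. On each it makes at most $k$ adaptive tests of the form "is $i\in S$?". It cannot return to an earlier set. It may use randomness and unlimited computation, and it outputs an order $\hat\tau$. Define
$$\rho(n,k,m)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \frac{\mathbb E\,T(\hat\tau\mid S)}{\mathrm{OPT}(\mathcal D)},$$
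where the expectation includes training and a fresh $S\sim\mathcal D$.

**Theorem 2.1.** *Let*
$$h(n,k,m)=1+\min\Big\{\sqrt{mk/n},\ \ k\ln\big(2+m/(nk)\big),\ \ k^2\Big\}.$$
*For all $1\le k\le n$ and $m\ge1$, with absolute implied constants,*
$$\rho(n,k,m)=\Theta\big(1+n/h(n,k,m)\big).$$

Substitution gives two consequences.

**Corollary 2.2.**

1. *With complete feedback, $\rho(n,n,m)=\Theta(1+n/\sqrt m)$.*
2. *Fix $c\ge3$ and let $n^3\le m\le n^c$. Ratio $O(\log n)$ is achievable if and only if $k=\Omega(n/\log^2n)$. Ratio $O(1)$ is achievable if and only if $k=\Omega(n/\log n)$.*

**Contexts.** The contextual problem of [GPT25] also lets the policy see a vector $x$ describing the puzzle. We consider their linear policies $x\mapsto Vx$, taking $x\in\Delta(d)$ and every column of $V$ in $\Delta(n)$. The learner sees each training context for free and outputs any map from contexts to random orders. Define $\rho_d(n,k,m)$ as above, with denominator
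$$\mathrm{LIN}(\mathcal D)=\min_V\ \mathbb E_{(x,S)\sim\mathcal D}\frac1{(Vx)(S)}.$$

**Theorem 2.3.** *For all $d,m\ge1$ and $1\le k\le n$,*
$$\rho_d(n,k,m)=\Omega\big(1+n/h(n,k,m/d)\big).$$
*If $k\le n/\ln n$, the matching upper bound holds.*

**Summary of our contributions.**

**A lower bound for every learner in this model.** We construct distributions on which the optimal loss of [GPT25] is constant, yet every $(k,m)$-learner needs $\Omega(n/h)$ guesses on a new puzzle (Section 3).

**A matching streaming learner.** A gradient method with signed rewards attains the bound with no logarithmic loss (Section 4).

**The cost of context.** For linear policies and $k\le n/\ln n$, the dimension divides the effective number of puzzles (Appendix D).

## 3 Lower bound – hiding the good guesses

### 3.1 Construction overview

We hide a set $A$ of $t$ guesses. A $1/t$ fraction of the puzzles is solved by a random element of $A$ and by almost nothing else. Someone who knows $A$ spends about $t$ guesses on these puzzles, which adds a constant to the expected cost. Someone who does not spends about $n$, which adds $n/t$.

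We first define *raw* distributions $\widetilde{\mathcal D}_A$, which may produce the empty set. The actual distribution $\mathcal D_A$ adds one independent uniform element of $[n]$ to the raw set.

For comparison purposes we allow $A$ to contain a dummy element $0$ that cannot be tested. For a $t$-subset $A$ of $\{0,\dots,n\}$ and an integer $0\le J<t$, define two laws on subsets of $[n]$:

- $P_J$ includes each element independently with probability $J/t$.
- $Q_{A,J}$ takes a uniform $(J+1)$-subset of $A$, discards $0$ if present, and includes each element of $[n]\setminus A$ independently with probability $J/t$.

For $A\subseteq[n]$, the law $Q_{A,0}$ is a uniform singleton from $A$.

The tests on one puzzle form a decision tree. By padding, we assume that every path tests exactly $k$ distinct elements.

**Definition 3.1.** A family $(\widetilde{\mathcal D}_A)$ is *$\varepsilon$-hiding* if $\widetilde{\mathcal D}_A\ge Q_{A,0}/t$ as measures and the following holds. For every $(t-1)$-subset $B\subseteq[n]$ and every such tree,
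$$\sum_{i\in[n]\setminus B}\mathrm{TV}\Big(\text{leaf under }\widetilde{\mathcal D}_{B\cup\{i\}},\ \text{leaf under }\widetilde{\mathcal D}_{B\cup\{0\}}\Big)\le\varepsilon,$$
where TV is total variation distance.

**Example 3.1.** Let $\widetilde{\mathcal D}_A=\frac1tQ_{A,0}+(1-\frac1t)\delta_{[n]}$, where $\delta_S$ denotes a point mass. For $A\subseteq[n]$, the uniform policy on $A$ has $\mathbb E[1/\pi(S)]\le2$. The two distributions in Definition 3.1 differ by $t^{-2}(\delta_{\{i\}}-\delta_\emptyset)$. A tree separates $\{i\}$ from $\emptyset$ only if $i$ is one of the $k$ elements on its all-invalid path. So the family is $(k/t^2)$-hiding.

This example suffices for $m\le nk$. For larger $m$ we add decoy puzzles that cancel the evidence left by the singletons.

**Decoys.** Fix an integer $1\le L\le k$, and put $K=4L^2$ and $t=2000kL$. Lemma B.1 provides reals $w_0=1,w_1,\dots,w_K$ with
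$$\sum_{J=1}^K|w_J|\le2,\qquad \sum_{J=0}^Kw_J\,p(J)=0\quad\text{whenever }\deg p\le L.\tag{1}$$
Define
$$\widetilde{\mathcal D}_A=\frac1t\,Q_{A,0}+\frac1t\sum_{J=1}^K\Big(8J|w_J|\,P_J+w_J\,Q_{A,J}\Big)+\Big(1-\frac1t\sum_{J=1}^K8J|w_J|\Big)\delta_{[n]}.\tag{2}$$
The only part that depends on $A$ is $\frac1t\sum_{J\ge0}w_JQ_{A,J}$. The probability of a leaf under $Q_{A,J}$ is a polynomial in $J$, and (1) cancels its low-degree terms. The terms $P_J$ make the measure nonnegative.

### 3.2 Results

**Lemma 3.1.** *Let $t\le n/4$, let the family be $\varepsilon$-hiding, and let $A$ be a uniform $t$-subset of $[n]$. Every $(k,m)$-learner trained and evaluated on $\mathcal D_A$ satisfies*
$$\mathbb E\,T(\hat\tau\mid S)\ge\frac n{8t}\Big(1-\frac{2m\varepsilon}n\Big).$$

**Proposition 3.2.** *Let $1\le L\le k$ and $t=2000kL\le n/4$. Then (2) defines a $(2e^{-L}/t)$-hiding family of probability distributions, which is $0$-hiding if $L=k$. For every $t$-subset $A\subseteq[n]$, some $\pi\in\Delta(n)$ has $\mathbb E_{\mathcal D_A}[1/\pi(S)]\le131$.*

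Both are proved in Appendix B.

*Proof of the lower bound in Theorem 2.1.* Write $h=h(n,k,m)$.

If $m\le nk$, use Example 3.1 with $t=\lceil2\sqrt{mk/n}\rceil\le3h$.

If $y=m/(nk)>1$, use Proposition 3.2 with $L=\min\{k,\lceil\ln y\rceil\}$. Then $L=k$ or $m\le nk\,e^L$. Since $1+\ln y\le2\min\{\sqrt y,\ln(2+y)\}$, we have $t\le4000h$.

If the chosen $t$ exceeds $n/4$, then $n/h=O(1)$ and the bound $\rho\ge1$ suffices. Otherwise, in both cases $2m\varepsilon/n\le1/2$. By Lemma 3.1, some $A$ forces cost at least $n/(16t)$, while $\mathrm{OPT}(\mathcal D_A)\le131$. ∎

## 4 Beyond the training budget – a matching learner

### 4.1 Method overview

To prepare for $N$ guesses, training should emphasize puzzles on which the current policy succeeds with probability about $1/N$ or less. When $N\gg k$, the learner cannot reliably recognize these puzzles. It can still give them the right weight in expectation, if individual weights may be negative.

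**Signed weights.** Let $N=b\ell^2$ for positive integers $b,\ell$. Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$, and define
$$R(u)=\frac{1-\mathrm{Ch}_\ell(2u-1)/\mathrm{Ch}_\ell(1+2/\ell^2)}{1+\ell^2(1-u)}.$$
The numerator vanishes at the root of the denominator, so $R$ is a polynomial of degree $\ell-1$. For $\theta\in[0,1]$, put $u=(1-\theta)^b$ and
$$W(\theta)=uR(u)^5=\sum_{j=1}^{5\ell}c_ju^j,\qquad \Lambda=\sum_j|c_j|.$$

On a puzzle $S$, choose $j$ with probability $|c_j|/\Lambda$ and test $jb$ independent draws from the current policy $\pi$. Set $\widehat W=\Lambda\,\mathrm{sign}(c_j)$ if all are invalid, and $\widehat W=0$ otherwise. Then $\mathbb E[\widehat W\mid S]=W(\pi(S))$, and at most $5N/\ell$ tests are used.

**Exploration.** Fix an integer $\kappa\ge1$ and set
$$\beta=\frac{\sqrt n}\kappa,\qquad q_i=\frac{\sqrt{\pi_i}}{\sqrt{\pi_i}+\beta}.$$
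By Cauchy–Schwarz, $\sum_iq_i\le\kappa$. Lay intervals of lengths $q_i$ end to end, and let $I$ index those hit by an independent uniform shift of the integers. Then $|I|\le\kappa$ and $\Pr[i\in I]=q_i$. Test every element of $I$ and set
$$g_i=\widehat W\,\mathbf 1[i\in I\cap S]/q_i.$$

**Algorithm.** Start at the uniform policy $U$. After each puzzle, replace $\pi$ by
$$\pi^+=\arg\max_{z\in\Delta(n)}\ \eta\langle g,z\rangle-\Phi(z,\pi),\qquad\eta=\tfrac12e^{-30\ell},$$
where
$$\Phi(z,p)=\sum_i\Big(z_i\ln\frac{z_i}{p_i}-z_i+p_i+\frac{2\beta(\sqrt{z_i}-\sqrt{p_i})^2}{\sqrt{p_i}}\Big).$$
This is the Bregman divergence of $\sum_i(z_i\ln z_i-4\beta\sqrt{z_i})$, so each update is a separable convex problem. After $M$ puzzles, return a uniformly chosen one of the $M$ policies used, and call it $\hat\pi$.

### 4.2 Results

Throughout, $C$ denotes an absolute constant that may change between occurrences.

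**Lemma 4.1.** *For every $\pi^*\in\Delta(n)$ and a fresh $S\sim\mathcal D$,*
$$\mathbb E\,(1-\hat\pi(S))^{6N}\le C\left(\mathbb E\,(1+N\pi^*(S))^{-4}+\frac{e^{30\ell}N\,\Phi(\pi^*,U)}M\right).$$

The left side is the probability that $6N$ guesses from $\hat\pi$ all fail. We train one policy for each of a geometric sequence of values of $N$ and use them in turn.

**Proposition 4.2.** *Let $L$ be a power of two, let $t\le N_*\le n$ be powers of four, and suppose that $L^2\le N_*$ and $1\le\kappa\le N_*$. There is a learner with ratio $O(n/t)$ that uses at most $3e^{30L}nt^2/\kappa$ puzzles and at most $5N_*/L+\kappa$ tests per puzzle.*

Both are proved in Appendix C.

*Proof of the upper bound in Theorem 2.1.* Every order has ratio at most $n$, so we may assume that $h$ exceeds a large constant. In particular, $k\ge40$ and $\sqrt{mk/n}\ge16e^{15}$. Put
$$\xi=\min\Big\{\frac k{40},\ \frac nk,\ \frac1{40}\ln\frac m{nk}\Big\}.$$
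Let $L$ be the largest power of two at most $\max\{1,\xi\}$. Let $N_*$ be the largest power of four at most $kL/10$, and let $\kappa=\lfloor k/40\rfloor$. Then
$$L^2\le kL/40\le N_*\le n,\qquad k/80\le\kappa\le N_*.$$
Proposition 4.2 uses at most $k$ tests per puzzle and at most $240e^{30L}nt^2/k$ puzzles. It remains to choose $t=\Omega(\min\{h,n\})$ so that this count is at most $m$.

If $L\ge2$, take $t=N_*$. The count is at most $2.4L^2e^{30L}nk\le e^{40L}nk\le m$. Also $t\ge k\xi/80=\Omega(\min\{h,n\})$.

If $L=1$, then $\xi<2$, which implies $\min\{h,n\}=O(k)$. Take $t$ to be the largest power of four at most $\min\{N_*,\sqrt{mk/n}/(16e^{15})\}$. The count is at most $m$, and $t=\Omega(\min\{k,\sqrt{mk/n}\})=\Omega(\min\{h,n\})$. ∎

## 5 Summary, limitations and future work

We have determined, up to constants, how the number of puzzles and the number of tests per puzzle limit a learned guessing order. With polynomially many puzzles, the per-puzzle supervision behind the logarithmic guarantee of [GPT25] can be cut by a factor $\Theta(\log^2n)$ and no further.

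The results concern worst-case distributions, and the constants are large. They make no numerical prediction for $9\times9$ Sudoku, where a learner can also exploit the rules. Our learner produces an order from several policies, whereas [GPT25] use a single non-adaptive policy. We leave open learners that revisit puzzles, the contextual upper bound for $k>n/\ln n$, and guessing at several levels.

## A Related work

**Min-Sum Set Cover.** For a known distribution, the greedy order is a $4$-approximation, and any smaller constant is NP-hard to achieve [FLT04]. Our lower bound concerns information and uses no complexity assumption.

**Polynomial approximation.** The scale $k^2$ is familiar from approximate inclusion–exclusion [LN90] and the approximate degree of OR [NS94]. Lemma B.1 is the standard dual form of the argument in [NS94]. Degree-$k$ approximations to OR on $t$ bits need coefficients exponential in roughly $t/k$ [STT12, BMTW19, HV22]. From that literature we take the ideas of applying a Chebyshev polynomial to batches and of deriving approximate indistinguishability from low-degree cancellation. Our main subject is the dependence on $m$. It requires hiding the location of good guesses from adaptive tests, keeping the optimum constant, and tracking the exact factor $nk$.

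**Extrapolation from few trials.** Signed estimators and moment matching yield logarithmic extrapolation in the unseen-species problem [OSW16, WY19]. Recent work asks what a fixed number of trials per problem reveals about a fixed sampler's success rate at larger budgets [SS26, Sta26], and the quadratic scale appears in [Sta26]. Those works estimate a number, whereas our learner must find the policy. The weighting of gradients by a polynomial in the failure probability also appears in [TZZ+26], with nonnegative coefficients.

**Bandit algorithms.** Square-root regularization removes a logarithm from bandit regret [AB09]. Its combination with entropy is used in [ZS20].

## B Proofs for the lower bound

*Proof of Lemma 3.1.* Choose $a$ uniformly from $A$, independently of training, and let $B=A\setminus\{a\}$. Given $B$, the element $a$ is uniform on $[n]\setminus B$, which has at least $3n/4$ elements.

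Fix $B$, the learner's coins, and the uniform elements added to the training sets. On each puzzle, the learner now applies to the raw set a decision tree determined by earlier answers. Call the run on $\widetilde{\mathcal D}_{B\cup\{0\}}$ the reference run.

For each $i\in[n]\setminus B$, couple the reference run with the run on $\widetilde{\mathcal D}_{B\cup\{i\}}$, using a maximal coupling of the leaves while the histories agree. The probability of a first disagreement on a given puzzle is at most the total variation distance for that puzzle's tree, averaged over the reference history. Summing over puzzles and over $i$ gives at most $m\varepsilon$. So for $i=a$, the runs disagree with probability at most $4m\varepsilon/(3n)$.

The reference output is independent of $a$, and it puts $a$ in the first $n/4$ positions with probability at most $1/3$. Therefore the actual output puts $a$ after position $n/4$ with probability at least $2/3-4m\varepsilon/(3n)$.

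A fresh raw set comes from $Q_{A,0}$ with probability at least $1/t$. Its added uniform element lies after position $n/4$ with probability at least $3/4$. Hence the expected cost is at least
$$\frac1t\cdot\frac34\cdot\frac n4\Big(\frac23-\frac{4m\varepsilon}{3n}\Big)=\frac n{8t}\Big(1-\frac{2m\varepsilon}n\Big).\qquad∎$$

**Lemma B.1.** *For $K=4L^2$, weights satisfying (1) with $w_0=1$ exist.*

*Proof.* Let $\deg p\le L$ and $\mu=\max_{[0,K]}|p|$. Markov's inequality for polynomials gives $|p'|\le2L^2\mu/K=\mu/2$ on $[0,K]$. Every point of this interval is within distance $1$ of $\{1,\dots,K\}$, so $\mu\le\max_{1\le J\le K}|p(J)|+\mu/2$.

Thus the linear functional $(p(1),\dots,p(K))\mapsto-p(0)$ is well defined and has norm at most $2$ for the maximum norm. Extend it to $\mathbb R^K$ by Hahn–Banach, and let $w_1,\dots,w_K$ be its coefficients. ∎

*Proof of Proposition 3.2.*

**Step 1: (2) is a distribution.** Let $1\le J\le K$ and $X\sim\mathrm{Bin}(t,J/t)$. The mean and mode of $X$ are both $J$. Since $\Pr[X<2J]\ge1/2$, we have $\Pr[X=J]\ge1/(4J)$, and so
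$$\Pr[X=J+1]=\frac J{J+1}\Pr[X=J]\ge\frac1{8J}.$$
The law $Q_{A,J}$ is obtained from independent sampling at rate $J/t$ by conditioning on selecting exactly $J+1$ elements of $A$. Hence $Q_{A,J}\le8JP_J$.

The $J$-th summand in (2) therefore lies between $0$ and $16J|w_J|P_J$. The last coefficient is nonnegative because $\sum8J|w_J|\le16K\le t$. The total mass is $1$ because $\sum_{J\ge0}w_J=0$. We also obtain $\widetilde{\mathcal D}_A\ge Q_{A,0}/t$.

**Step 2: a good policy exists.** Let $\pi$ be the equal mixture of the uniform distributions on $A$ and on $[n]$. Its loss is $1$ on $[n]$ and at most $2t$ on a set meeting $A$.

If the raw set has law $P_J$ and size $Y$, the loss is at most $2n/\max\{1,Y\}\le4n/(1+Y)$. For $Y\sim\mathrm{Bin}(n,J/t)$ we have $\mathbb E[1/(1+Y)]\le t/(nJ)$. The total expected loss is at most
$$1+2+\frac1t\sum_{J=1}^K16J|w_J|\cdot\frac{4t}J\le131.$$

**Step 3: leaves give polynomials.** Let $\sigma$ specify answers on at most $k$ elements of $[n]$. Suppose it has $s_1$ valid and $f_1$ invalid answers inside $A$, and $s_2$ valid and $f_2$ invalid answers outside. For every integer $0\le J<t$, its probability under $Q_{A,J}$ is $F_{A,\sigma}(J)$, where
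$$F_{A,\sigma}(z)=\prod_{j=0}^{f_1-1}\Big(1-\frac{z+1}{t-j}\Big)\ \prod_{j=0}^{s_1-1}\frac{z+1-j}{t-f_1-j}\ \Big(\frac zt\Big)^{s_2}\Big(1-\frac zt\Big)^{f_2}.$$
This polynomial has degree at most $k$.

Put $G=4K$ and define the submultiplicative norm $\|\sum_ja_jz^j\|=\sum_j|a_j|(G-1)^j$. All denominators above are at least $t/2$. Each invalid factor has norm at most $1+2G/t$. Number the valid factors from $j=0$ in the order displayed. The $j$-th has norm at most $2(G+j)/t$. With $s=s_1+s_2$, it follows that
$$\|F_{A,\sigma}\|\le\gamma_s:=e^{2Gk/t}\,(2/t)^s\,G(G+1)\cdots(G+s-1).$$

**Step 4: summing over the hidden element.** Fix $B$ and a tree. For a leaf $\sigma$ with $s$ valid answers and for $i\in[n]\setminus B$, let
$$E_{i,\sigma}=F_{B\cup\{i\},\sigma}-F_{B\cup\{0\},\sigma}.$$
There are three cases.

- If $\sigma$ does not test $i$, then $E_{i,\sigma}=0$.
- If $\sigma$ finds $i$ valid, then $\|E_{i,\sigma}\|\le2\gamma_s$.
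- If $\sigma$ finds $i$ invalid, let $\sigma'$ be the pattern with that one answer reversed. Adding the probabilities of $\sigma$ and $\sigma'$ gives the probability of a pattern that does not test $i$. So $E_{i,\sigma}+E_{i,\sigma'}$ vanishes at $t>k$ points and is the zero polynomial. Hence $\|E_{i,\sigma}\|\le2\gamma_{s+1}$.

Exactly $\binom ks$ leaves have $s$ valid answers. Using $(k-s)\binom ks=(s+1)\binom k{s+1}$, then $s\binom ks\le(2k)^s/s!$ and the negative binomial series,
$$\sum_{i,\sigma}\|E_{i,\sigma}\|\le4\sum_ss\binom ks\gamma_s\le4e^{2Gk/t}\Big(1-\frac{4k}t\Big)^{-G}\le4e^{10Gk/t}=4e^{0.08L}.$$

**Step 5: cancellation.** By (1), terms of degree at most $L$ contribute nothing to $\sum_Jw_JE_{i,\sigma}(J)$. If $L=k$, the whole sum vanishes, and the family is $0$-hiding.

In general, $J\le K\le(G-1)/3$ and $\sum_{J\ge0}|w_J|\le3$ give
$$\Big|\sum_{J=0}^Kw_JE_{i,\sigma}(J)\Big|\le3\cdot3^{-(L+1)}\|E_{i,\sigma}\|.$$
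The sum in Definition 3.1 is therefore
$$\frac1{2t}\sum_{i,\sigma}\Big|\sum_Jw_JE_{i,\sigma}(J)\Big|\le\frac2t\,3^{-L}e^{0.08L}\le\frac{2e^{-L}}t.\qquad∎$$

## C Proofs for the learner

**Lemma C.1.** *For $\theta\in[0,1]$,*
$$(2/3)^5(1-\theta)^{6N}\le W(\theta)\le C(1+N\theta)^{-5}.\tag{3}$$
*Moreover, $|\widehat W|\le e^{10\ell}$ and $\mathbb E[\widehat W^2\mid S]\le e^{30\ell}\,W(\pi(S))$.*

*Proof.* We have $|\mathrm{Ch}_\ell|\le1$ on $[-1,1]$. On $[1,\infty)$ the polynomial is convex, with value $1$ and derivative $\ell^2$ at $1$. Thus $\mathrm{Ch}_\ell(1+2/\ell^2)\ge3$, and for $u\in[0,1]$,
$$\frac{2/3}{1+\ell^2(1-u)}\le R(u)\le\frac{4/3}{1+\ell^2(1-u)}.\tag{4}$$
The lower bound in (3) follows from $(1+\ell^2(1-u))^{-1}\ge e^{-\ell^2(1-u)}\ge u^{\ell^2}$.

For the upper bound, put $v=b\theta$. Then $u\le e^{-v}\le1/(1+v)$, so $1+\ell^2(1-u)\ge(1+N\theta)/(1+v)$. Hence
$$W(\theta)\le(4/3)^5e^{-v}(1+v)^5(1+N\theta)^{-5},$$
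and $e^{-v}(1+v)^5$ is bounded.

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathrm{Ch}_\ell(2u-1)$ sum to at most $7^\ell$. The power series of $1/(1+\ell^2-\ell^2u)$ has nonnegative coefficients summing to $1$. So the corresponding sum for $R$ is at most $1+7^\ell/3\le7^\ell$, and $\Lambda\le7^{5\ell}\le e^{10\ell}$.

Finally, $\mathbb E[\widehat W^2\mid S]=\Lambda\sum_j|c_j|u^j\le\Lambda^2u$. By (4), $u\le(3\ell^2)^5W\le e^{10\ell}W$. ∎

*Proof of Lemma 4.1.* All iterates have positive coordinates, because the regularizer has derivative $-\infty$ at $0$. First-order optimality of the update gives
$$\eta\langle g,\pi^*-\pi^+\rangle\le\Phi(\pi^*,\pi)-\Phi(\pi^*,\pi^+)-\Phi(\pi^+,\pi).\tag{5}$$

Let $\zeta_i=\sqrt{\pi_i^+}-\sqrt{\pi_i}$. The inequality $z\ln(z/p)-z+p\ge(\sqrt z-\sqrt p)^2$ shows that $\Phi(\pi^+,\pi)\ge\sum_i\zeta_i^2/q_i$. Also $\eta|g_i|\le1/(2q_i)$ by Lemma C.1. Since $\pi_i^+-\pi_i=2\zeta_i\sqrt{\pi_i}+\zeta_i^2$,
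$$\eta g_i(\pi_i^+-\pi_i)-\frac{\zeta_i^2}{q_i}\le2\eta g_i\zeta_i\sqrt{\pi_i}-\frac{\zeta_i^2}{2q_i}\le2\eta^2\pi_iq_ig_i^2.$$
Sum over $i$ and add (5):
$$\eta\langle g,\pi^*-\pi\rangle-2\eta^2\sum_i\pi_iq_ig_i^2\le\Phi(\pi^*,\pi)-\Phi(\pi^*,\pi^+).\tag{6}$$

Condition on $\pi$ and $S$, and write $\theta=\pi(S)$ and $\theta^*=\pi^*(S)$. Then
$$\mathbb E\langle g,\pi^*-\pi\rangle=W(\theta)(\theta^*-\theta),\qquad \mathbb E\sum_i\pi_iq_ig_i^2=\theta\,\mathbb E\widehat W^2\le e^{30\ell}\theta W(\theta).\tag{7}$$
Because $2\eta e^{30\ell}=1$, summing (6) over the $M$ puzzles gives
$$\mathbb E\big[W(\hat\pi(S))\,(\pi^*(S)-2\hat\pi(S))\big]\le\frac{\Phi(\pi^*,U)}{\eta M}.\tag{8}$$
Here $S$ is fresh, since each iterate is independent of the puzzle on which it is used.

We claim that for all $\theta,\theta^*\in[0,1]$,
$$W(\theta)\le NW(\theta)(\theta^*-2\theta)+C(1+N\theta^*)^{-4}.\tag{9}$$
This is immediate when $N\theta^*\ge1+2N\theta$. Otherwise $1+N\theta^*\le2(1+N\theta)$, and (3) gives $W(\theta)(1+2N\theta)\le C(1+N\theta^*)^{-4}$, which implies (9).

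Take expectations in (9), then apply (8) and the lower bound in (3). ∎

*Proof of Proposition 4.2.*

**The phases.** For $r=1,4,16,\dots,t$, run the algorithm of Section 4.1 with
$$N=N_r=\frac{rN_*}t,\qquad\ell=\min\{L,\sqrt{N_r}\},\qquad M=M_r=\Big\lceil\frac{e^{30L}ntr}\kappa\Big\rceil.$$
Then $b=N_r/\ell^2$ is an integer. Since $L^2\le N_*$, we have $N_r/\ell\le N_*/L$, so the test budget holds. Also $\sum_rM_r\le3e^{30L}nt^2/\kappa$.

Call the resulting policies $\hat\pi_r$. List $6N_r$ independent draws from $\hat\pi_r$ for each $r$ in increasing order, append all of $[n]$, and delete repetitions. Let $f_r$ be the probability that the draws of phase $r$ all miss a fresh $S$. A phase is reached only if the preceding one fails, so
$$\mathbb E\,T(\hat\tau\mid S)\le6N_1+\sum_{r<t}6N_{4r}f_r+nf_t\le\frac nt\Big(6+24\sum_rrf_r\Big).\tag{10}$$

**The comparator.** Relabel the guesses so that $1,2,\dots,n$ is an optimal order, and let $T^*=\min S$. Fix $r$, and write $N=N_r$ and $\lambda=r/N\le1$. Define a distribution $\nu$ supported on $\{1,\dots,r\}$ by
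$$\nu_j=\frac{\sqrt j-\sqrt{j-1}}{\sqrt r}\in\Big[\frac1{2\sqrt{jr}},\frac1{\sqrt{jr}}\Big],$$
and take $\pi^*=(1-\lambda)U+\lambda\nu$. If $T^*\le r$, then $N\pi^*(S)\ge\frac12\sqrt{r/T^*}$. So in every case
$$(1+N\pi^*(S))^{-4}\le16\min\{1,(T^*/r)^2\}.\tag{11}$$

The square-root part of $\Phi(\pi^*,U)$ is at most $2\beta\sqrt n\,\|\pi^*-U\|_1\le4\lambda n/\kappa$. For the entropy part, use $\ln(1+y)\le\min\{y,\sqrt y\}$ and $\sum_j\nu_j^{3/2}\le4/\sqrt r$:
$$\sum_j\pi_j^*\ln(n\pi_j^*)\le\sum_j\Big(\frac1n+\lambda\nu_j\Big)\ln(1+n\lambda\nu_j)\le\lambda+4\lambda\sqrt{n/N}.$$
Since $\kappa\le N_*\le n$, we have $\sqrt{n/N}\le(n/\kappa)\sqrt{t/r}$. Therefore
$$N\,\Phi(\pi^*,U)\le9\,(n/\kappa)\sqrt{tr}.\tag{12}$$

**The total cost.** Lemma 4.1, (11) and (12) give
$$f_r\le C\Big(\mathbb E\min\{1,(T^*/r)^2\}+\frac1{\sqrt{tr}}\Big).\tag{13}$$
Summing geometric series gives $\sum_rr\min\{1,(T^*/r)^2\}\le\frac83T^*$ and $\sum_r\sqrt{r/t}\le2$. As $\mathbb E\,T^*=\mathrm{OPT}(\mathcal D)\ge1$, the right side of (10) is $O(n/t)\cdot\mathrm{OPT}(\mathcal D)$. ∎

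## D From a single distribution to contextual Min-Sum Set Cover

*Proof of Theorem 2.3.*

**Lower bound.** Choose the family and the parameters $t,\varepsilon$ as in Section 3.2, with $m/d$ in place of $m$. If $t>n/4$, the bound $\rho_d\ge1$ suffices, and it follows by taking $S=[n]$ always.

Otherwise, let $x$ be uniform on the $d$ basis vectors. Given the $c$-th vector, draw $S\sim\mathcal D_{A_c}$, where $A_1,\dots,A_d$ are independent uniform $t$-subsets of $[n]$. Using the good policy for $A_c$ as column $c$ shows that $\mathrm{LIN}\le131$.

Fix $c$. Condition on all training contexts, on the other hidden sets, and on all puzzles with other contexts. The output for context $c$ is then the output of a $(k,m_c)$-learner, where $m_c$ counts the puzzles with that context. The bound in Lemma 3.1 is affine in $m_c$, and $\mathbb E\,m_c=m/d$. So the expected cost on each context is at least $n/(16t)$, as required.

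**Upper bound.** Maintain a matrix $V$ whose columns are initially uniform. On a puzzle $(x,S)$, compute $\widehat W$ using draws from $Vx$. Independently choose column $c$ with probability $x_c$. Perform the exploration and update of Section 4.1 on that column only.

For any comparator $V^*$, inequality (6) holds for the chosen column. Averaging over $c$ gives (7) with $\theta=(Vx)(S)$ and $\theta^*=(V^*x)(S)$. The divergences telescope separately for each column. Thus Lemma 4.1 holds for linear policies, with $\sum_c\Phi(V_c^*,U)$ in place of $\Phi(\pi^*,U)$.

Run the phases of Proposition 4.2 with $dM_r$ puzzles each. Let $V^\circ$ attain $\mathrm{LIN}$, and put $T^*=1/(V^\circ x)(S)$. In phase $r$, use the comparator with columns $V_c^*=(1-\lambda)U+\lambda V_c^\circ$. Then $N(V^*x)(S)\ge r/T^*$, so (11) holds.

By convexity, the entropy part of $\Phi(V_c^*,U)$ is at most $\lambda\ln n$. The square-root part is again at most $4\lambda n/\kappa$. The assumption $\kappa\le k\le n/\ln n$ therefore gives
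$$N\sum_c\Phi(V_c^*,U)\le5drn/\kappa.$$
This yields (13), and (10) bounds the cost by $O(n/t)\cdot\mathrm{LIN}$. Choosing the parameters as in Section 4.2, with $m/d$ in place of $m$, completes the proof. ∎
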